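\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{\textbf{Two Swaps at a Time: A Scheduling Dichotomy for Schelling's Segregation Model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the log-linear swap version of Schelling's segregation model when several pairs may be active at once and the scheduler never observes the state. On graphs of bounded degree there is a dichotomy. If pairs that are active together never interact, every Markovian scheduler yields exactly the Gibbs distribution, and the stochastically stable states are exactly the maximally segregated ones. If a single couple of interacting pairs may be active together, then at any fixed noise level and for a large number $n$ of agents the scheduler can impose \emph{any} prescribed pattern with the given color counts, including the checkerboard. It needs $O(n)$ steps, and both the fraction of wrong sites and the failure probability can be made arbitrarily small constants. When the two colors are almost equally numerous, the pattern may appear with its colors exchanged.

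We also determine the stochastically stable states on the torus, when both colors are sufficiently numerous, for every memoryless scheduler that can activate any two disjoint pairs. They are all the stripe patterns when such patterns exist, and all the recurrent states of the noiseless dynamics otherwise.
\end{abstract}

\section{Introduction}

In Schelling's model \cite{schelling} red and blue agents live on a graph and trade places in order to be near their own kind. Its best known rigorous analyses use stochastic stability. When one randomly chosen pair at a time may swap, and mistakes become rare, the system spends almost all its time in the most segregated states \cite{young-book,zhang}. Pollicott and Weiss \cite{pw} described these states on the torus.

How much of this conclusion is due to the agents' preferences, and how much to the order in which they act? The adversarial approach of Istrate, Marathe and Ravi \cite{imr} asks for necessary and sufficient conditions on the scheduler under which such a result survives. Istrate \cite{istrate} applied it to Schelling's model. He let the active pair perform a random walk on a contagion network, and showed that stochastically stable states remain maximally segregated. He singled out \emph{nonadaptiveness}, the fact that the scheduler does not look at the state, as the relevant property. He asked whether all maximally segregated states are stable, which conditions preclude segregation, and what happens when contagion is combined with concurrent updates.

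Concurrency is known to affect log-linear dynamics. Simultaneous revisions can select states that do not maximize the potential \cite{an,ms}. In local interaction games, however, the known effects are limited. Auletta et al.\ \cite{auletta} showed that updating all players at once keeps the dynamics reversible and, on bipartite graphs, preserves the expectations of a class of observables. Race conditions bias Gibbs samplers, but under random scheduling and weak interactions the bias of low-order statistics is small \cite{desa,ddj}. Updating uncoupled variables together does no harm \cite{gonzalez,ky}. One might therefore expect that an occasional activation of two pairs would only perturb Schelling's model slightly.

We show that it can give the scheduler control of the outcome. Our main result (Theorem~\ref{main}) is a dichotomy for graphs of bounded degree, governed by an explicit condition on the pairs that may be active together. If no two of them interact, the scheduler has no influence on the long-run distribution. This half is elementary, and it answers Istrate's first question affirmatively. Otherwise, at a fixed noise level and in a large population, a nonadaptive scheduler can approximately produce any pattern with the given color counts, up to an exchange of colors in the nearly balanced case. It needs just one concurrent step, always on the same four vertices. Our second result (Theorem~\ref{torus}) concerns the other order of limits, in which the scheduler is fixed and the noise vanishes. On a large torus, activating two uniformly random pairs at a time already makes states far from maximal segregation stochastically stable.

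The proof of the main result starts from the known fact that a simultaneous update of two coupled variables keeps their marginals and distorts their correlation \cite{gonzalez,auletta}. We turn the lost correlation into a current of red agents, and amplify the current in stages, as in an enrichment cascade. The mechanism resembles Brownian ratchets and pumps, which can simulate general many-body dynamics when the energy function is designed and driven for the purpose \cite{slk}. Here the utilities and the noise level are given and never change. Only the order of activation is chosen.

\section{Preliminaries}

We recall the facts about stochastic stability that we use.

\begin{definition}
A family $(P^\epsilon)_{\epsilon\ge0}$ of Markov chains on a finite set is a \emph{regular perturbation} of $P^0$ if $P^\epsilon$ is irreducible and aperiodic for $\epsilon>0$, $P^\epsilon\to P^0$ as $\epsilon\to0$, and each transition probability that is not identically zero is asymptotic to $c\,\epsilon^{r}$ with $c>0$ and $r\ge0$. The exponent $r$ is the \emph{resistance} of the transition, and resistances add along paths. A state is \emph{stochastically stable} if its stationary probability has a positive limit as $\epsilon\to0$.
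\end{definition}

\begin{proposition}[Young \cite{young93}]\label{young}
Form the complete directed graph on the recurrent classes of $P^0$, and weight the edge $(C,C')$ by the least resistance of a path from $C$ to $C'$. Consider all spanning trees directed towards some root. A state is stochastically stable if and only if it belongs to the root of such a tree of minimum weight.
\end{proposition}

\section{The model}

Let $G=(V,E)$ have $n$ vertices, with degrees between $1$ and $\Delta$. A \emph{state} is a vector $x\in\{0,1\}^V$, where $1$ stands for red and $0$ for blue. Let $\Omega_k$ be the set of states with $k$ red agents. An edge or a pair of vertices is \emph{mixed} if its ends have different colors, and $H(x)$ is the number of mixed edges. The minimizers of $H$ on $\Omega_k$ are called \emph{maximally segregated}. The \emph{Gibbs distribution} on $\Omega_k$ is $\pi(x)\propto e^{-\beta H(x)}$, where $\beta>0$ is the inverse noise level.

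A \emph{step} is a nonempty set of disjoint pairs of vertices. When a step is executed in state $x$, each pair $e$ in it exchanges its two agents, independently of the other pairs, with probability
\begin{equation}\label{rule}
\frac{1}{1+\exp\bigl(\beta(H(x^e)-H(x))\bigr)},
\end{equation}
where $x^e$ is $x$ with only the pair $e$ exchanged. Up to a rescaling of $\beta$, this is the log-linear rule of \cite{istrate}, in which utility is proportional to the number of like neighbors minus the number of unlike ones. Note that (\ref{rule}) resamples a mixed pair from $\pi$, conditionally on the current colors of all other vertices.

\begin{definition}
A \emph{concurrency structure} is a family $\mathcal F$ of steps that contains every single pair and is closed under taking nonempty subsets. A \emph{nonadaptive scheduler} is a random sequence of steps of $\mathcal F$, independent of the initial state and of the agents' random choices.
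\end{definition}

\begin{definition}
A \emph{Markovian scheduler} is a finite irreducible Markov chain, not depending on $\beta$ or on the state, whose nodes are labeled by steps of $\mathcal F$, so that every pair occurs in some label. After each transition the label of the new node is executed. It is a \emph{contagion scheduler} if every node has a loop and the reverse of every possible transition is possible.
\end{definition}

The schedulers of \cite{istrate} are the contagion schedulers whose nodes are the single pairs. We allow several nodes to carry the same label.

\begin{observation}\label{irred}
Under a Markovian scheduler, the joint chain of the state in $\Omega_k$ and the node is irreducible. Indeed, both decisions of an active pair have positive probability, so we can visit any nodes and carry out any one exchange while declining all others.
\end{observation}

\begin{definition}
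Write $[u\sim v]$ for the indicator of adjacency. Two disjoint pairs $e=\{u,u'\}$ and $f=\{v,v'\}$ \emph{interact} if
\[
\iota=[u\sim v]+[u'\sim v']-[u\sim v']-[u'\sim v]\neq0 .
\]
\end{definition}

For example, two pairs joined by exactly one edge interact.

\begin{definition}
A state is \emph{$\eta$-close} to $x^*\in\Omega_k$ if it differs from $x^*$ in at most $\eta n$ vertices. When $|n-2k|\le\eta n$, we also call it $\eta$-close if it differs from $1-x^*$ in at most $\eta n$ vertices.
\end{definition}

The second clause cannot be avoided when $k=n/2$, since the dynamics commutes with exchanging the colors.

\section{Main results and their interpretation}

\begin{theorem}\label{main}
Let $\mathcal F$ be a concurrency structure on $G$.
\begin{enumerate}
\item[(a)] Suppose that no step of $\mathcal F$ contains two interacting pairs. Then every step preserves $\pi$. Under a Markovian scheduler with stationary law $\nu$, the joint stationary law is $\pi\otimes\nu$. The stochastically stable states are exactly those whose coloring is maximally segregated.
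\item[(b)] For all $\Delta$, $0<\beta_0\le\beta_1$ and $\eta\in(0,1)$ there is a constant $C$ with the following property. Suppose that $n\ge C$ and that some step of $\mathcal F$ contains interacting pairs $e,f$. Then for every $k$ and every $x^*\in\Omega_k$ there are two schedulers, using only single pairs and the step $\{e,f\}$, such that for all $\beta\in[\beta_0,\beta_1]$:
\begin{enumerate}
\item[(i)] The first is nonadaptive and makes at most $Cn$ steps. From every initial state in $\Omega_k$ it ends $\eta$-close to $x^*$ with probability at least $1-\eta$.
\item[(ii)] The second is a contagion scheduler with at most $Cn^2$ nodes, which activates every pair with long-run frequency at least $1/(Cn^2)$. Under its stationary law the state is $\eta$-close to $x^*$ with probability at least $1-\eta$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Thus \textbf{a scheduler that cannot see the state either has no effect on the long-run outcome, or can essentially dictate it.} Take the $N\times N$ torus with $N$ even and $k=n/2$. The entropy of $\pi$ is at most $n\ln2$ and $\min H\le 2N$, so in case (a) the expected fraction of mixed edges is at most $1/N+\ln2/(2\beta)$. In case (b) we may take $x^*$ to be the checkerboard. The same agents, at the same noise level, then typically have a fraction at least $1-2\eta$ of their edges mixed.

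\begin{observation}
The order $n$ in (i) is optimal even if single-pair steps are not counted. Start from $\pi$. If the current law is at most $c\pi$, a single pair preserves this bound. A step with two pairs multiplies $c$ by at most $4e^{4\beta\Delta}$, because it acts within classes of at most four states, on which $H$ varies by at most $4\Delta$. For $\eta$ small in terms of $\beta$, the states $\eta$-close to the checkerboard have $\pi$-mass $e^{-\Omega(n)}$. So $\Omega(n)$ steps with two pairs are needed.
\end{observation}

In Theorem~\ref{main}(b) the population is large relative to $\beta$, and the scheduler is built for the purpose. The next result covers natural schedulers as $\beta\to\infty$. A \emph{stripe pattern} on the torus is a state made of full rows (or of full columns) of both colors, in which every maximal monochromatic band has width at least two.

\begin{theorem}\label{torus}
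There is an absolute constant $k_0$ such that the following holds on the $N\times N$ torus with the four-point neighborhood, for $k_0\le k\le N^2-k_0$. Let the steps be drawn independently from a distribution that does not depend on $\beta$ and gives positive probability to every step with two pairs.
\begin{enumerate}
\item[(a)] If $N$ divides $k$ and $2N\le k\le N^2-2N$, the stochastically stable states are exactly the stripe patterns in $\Omega_k$.
\item[(b)] Otherwise they are exactly the recurrent states of the noiseless dynamics. These include every state in which each exchange of a mixed pair increases $H$.
\end{enumerate}
\end{theorem}

For large $N$ divisible by $4$ and $k=N^2/2$, the stripes of width two are therefore stochastically stable. They have $N^2/2$ mixed edges, whereas a single band has $2N$. For $k=2N$ and large $N$, \emph{no} maximally segregated state is stable, since a nearly square cluster has only $O(\sqrt N)$ mixed edges.

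\subsection{Proof of Theorem~\ref{main}(a)}

We have $H(x)=\sum_{ij\in E}(x_i+x_j-2x_ix_j)$. Given a step, fix the number of red agents in each of its pairs and the colors of all other vertices. If $\{u,u'\}$ and $\{v,v'\}$ are mixed pairs of the step, substitute $x_{u'}=1-x_u$ and $x_{v'}=1-x_v$. Then
\begin{equation}\label{cross}
\text{the coefficient of $x_ux_v$ in $H$ is $-2\iota$.}
\end{equation}
If no two pairs interact, they are conditionally independent under $\pi$, and the step resamples each from its conditional law. So every step preserves $\pi$. It follows that $\pi\otimes\nu$ is stationary, and it is the only stationary law by Observation~\ref{irred}. As $\beta\to\infty$, $\pi$ tends to the uniform distribution on the minimizers of $H$. \qed

\subsection{A pump made of six vertices}

We prove part (b) in three stages. We first build a gadget that pushes red agents weakly in one direction. We then use it to separate the colors almost completely. Finally we arrange that the direction is the desired one.

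Constants, including those in $O(\cdot)$, may depend on $\Delta,\beta_0,\beta_1$, on the accuracy parameters and on the number of probes introduced below. They do not depend on $G$, on $\beta$ or on the state. We take $n$ large. None of the schedules depends on $\beta$. Put
\[
\Lambda=e^{\beta_1\Delta},\qquad q=1/(1+\Lambda^2).
\]
Each of the two decisions of an active pair has probability at least $q$.

The \emph{field} $\phi_z$ of a vertex $z$ is its number of red neighbors minus its number of blue neighbors. When a mixed pair of nonadjacent vertices $z,z'$ is activated, the red agent ends at $z$ with probability $e^{\beta\phi_z}/(e^{\beta\phi_z}+e^{\beta\phi_{z'}})$. For a \emph{level} $\theta\in[0,1]$ define
\[
r_z(\theta)=\frac{\theta e^{\beta\phi_z}}{1-\theta+\theta e^{\beta\phi_z}} .
\]
This is an increasing bijection of $[0,1]$, with derivative between $1/\Lambda$ and $\Lambda$.

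Since $e$ and $f$ interact, one of the four possible edges between them is missing. Write $e=\{u,u'\}$ and $f=\{v,v'\}$ with $u\not\sim v$, and put $Z=e\cup f$. Let $p,p'$ be two \emph{probes}, that is, vertices at distance at least $3$ from each other and from $Z$. The \emph{gadget} is $\Gamma=Z\cup\{p,p'\}$. The neighbors of $\Gamma$ outside $\Gamma$ are not activated for now. Their colors are arbitrary and unknown to the scheduler.

For $S\subseteq\Gamma$ and levels $\theta,\theta'$, define a law on $\{0,1\}^\Gamma$ by
\[
\pi^S_{\theta,\theta'}(x)\ \propto\ e^{-\beta H(x)}\prod_{i\in S}\theta^{x_i}(1-\theta)^{1-x_i}\prod_{i\in\Gamma\setminus S}(\theta')^{x_i}(1-\theta')^{1-x_i},
\]
where only the edges meeting $\Gamma$ are counted in $H$. When $\theta=\theta'$ we write $\pi_\theta$. This law is preserved by every single pair inside $\Gamma$.

A \emph{type} consists of a gadget, a set $S$ equal to $\{p\}$ or $\Gamma\setminus\{p\}$, and a word $w$ of steps inside $\Gamma$. Its \emph{current} $J_{S,w}(\theta,\theta')\in[-1,1]$ is the expected increase in the number of red agents in $S$ when $w$ is applied to a sample of $\pi^S_{\theta,\theta'}$. The normalizing sum of this law is at least $\Lambda^{-6}$, so currents are uniformly Lipschitz on $[0,1]^2$. We use four words:
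\begin{align*}
w_0&=(\{p,p'\}), & w_1&=(\{e,f\},\{u,p\},\{v,p'\},\{p,p'\}),\\
w_2&=(\{e,f\},\{u,p\},\{p,p'\}), & w_3&=(\{e,f\},\{v,p'\},\{p,p'\}).
\end{align*}
Let $S_*=\{p\}$ if $\iota>0$ and $S_*=\Gamma\setminus\{p\}$ if $\iota<0$. Put
\[
P=J_{\{p\},w_0},\qquad Q=J_{S_*,w_1}+J_{\Gamma\setminus S_*,w_2}+J_{\Gamma\setminus S_*,w_3}.
\]
The current $P$ flows from the higher level to the lower one. The point of the next lemma is that $Q$ flows even between equal levels.

\begin{lemma}\label{pump}
If $\theta\le\theta'$ then $P(\theta,\theta')\ge(\theta'-\theta)/(2\Lambda^3)$. If $0<\theta<1$ then $Q(\theta,\theta)$ has the sign of $\phi_p-\phi_{p'}$, and vanishes when $\phi_p=\phi_{p'}$.
\end{lemma}

\begin{proof}
Put $g=e^{\beta\phi_p}$, $g'=e^{\beta\phi_{p'}}$ and $\sigma=g/(g+g')$. With $\rho=r_p(\theta)$ and $\rho'=r_{p'}(\theta')$ we have
\[
P(\theta,\theta')=\sigma(1-\rho)\rho'-(1-\sigma)\rho(1-\rho')
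=\frac{gg'(\theta'-\theta)}{(g+g')(1-\theta+\theta g)(1-\theta'+\theta'g')},
\]
which gives the first claim. From now on $\theta'=\theta$.

We first compute the law $\mu$ of $x_Z$ after the step $\{e,f\}$. On the event that at most one of $e,f$ is mixed, the step preserves $\pi_\theta$. Condition on both being mixed. By (\ref{cross}), the covariance $c$ of the bits $x_u,x_v$ has the sign of $\iota$. Their correlation coefficient $R$ satisfies $R^2<1$, since all four values occur. Given the old bits, the new ones are independent, with means $\E[x_u\mid x_v]$ and $\E[x_v\mid x_u]$. These are affine functions with slopes $c/\mathrm{Var}(x_v)$ and $c/\mathrm{Var}(x_u)$. So the marginals are unchanged and the covariance becomes $cR^2$. A law on two bits is determined by its marginals and covariance, whence
\begin{equation}\label{defect}
\mu(x_Z)=\pi_\theta(x_Z)+\kappa\,(x_u-x_{u'})(x_v-x_{v'}),\qquad\text{with }\kappa\iota<0 .
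\end{equation}
At this point $x_Z,x_p,x_{p'}$ are still independent, and the probes have means $\rho,\rho'$.

Condition on $x_Z$. Activating $\{u,p\}$ changes the mean of $x_p$ to $\rho+\xi(x_Z)$, where $\xi>0$ if $x_u=1$ and $\xi<0$ if $x_u=0$. Likewise $\{v,p'\}$ changes the mean of $x_{p'}$ to $\rho'+\xi'(x_Z)$, where $\xi'$ has the sign of $2x_v-1$. As $u\not\sim v$, these two activations do not affect each other, and the probes stay conditionally independent.

If the probes are independent with means $y,y'$, then after $\{p,p'\}$ the vertex $p$ is red with probability $F(y,y')=\sigma(y+y')+(1-2\sigma)yy'$. Invariance of $\pi_\theta$ gives $F(\rho,\rho')=\rho$. Replacing $S$ by its complement negates a current at equal levels. Therefore
\begin{align*}
\mathrm{sgn}(\iota)\,Q(\theta,\theta)&=\E_\mu\bigl[F(\rho+\xi,\rho'+\xi')-F(\rho+\xi,\rho')-F(\rho,\rho'+\xi')+F(\rho,\rho')\bigr]\\
&=(1-2\sigma)\,\E_\mu[\xi\xi'].
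\end{align*}
Now $\E_{\pi_\theta}[\xi\xi']=0$. Indeed, it is the covariance of the probes after $\{u,p\}$ and $\{v,p'\}$ are applied to $\pi_\theta$, and these steps preserve $\pi_\theta$. So by (\ref{defect}),
\[
\E_\mu[\xi\xi']=\kappa\sum_{x_Z}(x_u-x_{u'})(x_v-x_{v'})\,\xi(x_Z)\,\xi'(x_Z).
\]
The sum has four nonzero terms, and all are positive. Since $\kappa\iota<0$, the sign of $Q(\theta,\theta)$ is that of $2\sigma-1$, which is that of $\phi_p-\phi_{p'}$.
\end{proof}

The scheduler cannot tell whether $\phi_p\ne\phi_{p'}$, so it uses several pairs of probes. A \emph{bank} is a list $(p_1,p_1'),\dots,(p_m,p_m')$ of probes, all at mutual distance at least $3$. It \emph{favors red} if $\phi_{p_i}>\phi_{p_i'}$ at the first index $i$ where these fields differ, and \emph{favors blue} if the opposite inequality holds there. We state the next lemmas for red. By color symmetry, the same schedules have the same effect on blue when the bank favors blue.

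\begin{lemma}\label{mixture}
Given $m$ and $\alpha\in(0,1/2)$, there are constants $\gamma,\zeta\in(0,1]$ and a convex combination $J$ of the currents of $3m+1$ types, with constant weights, such that the following holds. If the bank favors red and $\vartheta\in[\alpha,1-\alpha]$, then
\[
J(\theta,\theta')\ge\gamma\qquad\text{whenever }\theta\le\vartheta+\zeta\text{ and }\theta'\ge\vartheta-\zeta .
\]
\end{lemma}

\begin{proof}
Let $P_i,Q_i$ be the currents of the gadget $Z\cup\{p_i,p_i'\}$. There are boundedly many possibilities for the edges inside $Z$ and for the fields exerted on a gadget from outside, and $(\beta,\vartheta)$ ranges over a compact set. So by Lemma~\ref{pump} there is a constant $c\in(0,1)$ with $|Q_i(\vartheta,\vartheta)|\ge c$ whenever $\phi_{p_i}\ne\phi_{p_i'}$. Put $\lambda=c/12$ and $\bar Q=\sum_i\lambda^iQ_i$. As $|Q_i|\le3$, the first nonzero term dominates, and $\bar Q(\vartheta,\vartheta)\ge\lambda^mc/2$.

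For $\theta\le\vartheta\le\theta'$, the Lipschitz property gives $\bar Q(\theta,\theta')\ge\lambda^mc/2-O(\theta'-\theta)$. By Lemma~\ref{pump}, adding a large constant multiple of $P_1$ cancels the last term. Normalize the weights to obtain $J$. Using the Lipschitz property again, we may relax both inequalities by a small constant $\zeta$ at the cost of halving the bound.
\end{proof}

\subsection{From the pump to separation}

Let $V'$ be the set of vertices at distance at least $2$ from $Z$ and from all probes, so $|V\setminus V'|=O(1)$. A \emph{reservoir} is an independent set $A\subseteq V'$ whose neighbors are not being activated. Its vertices have constant fields. Put $\rho_A(\theta)=|A|^{-1}\sum_{z\in A}r_z(\theta)$. The \emph{level of $A$} is the value $\theta$ at which $\rho_A(\theta)$ equals the current fraction of red agents in $A$. Both $\rho_A$ and its inverse are increasing and $\Lambda$-Lipschitz.

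The next lemma uses the standard coupling of exclusion processes.

\begin{lemma}\label{mix}
Let $A$ be a reservoir of size $s\ge2$ and level $\theta$. After $t$ uniformly random pairs inside $A$ are activated, its coloring $X$ can be coupled with independent bits $Y_z$ of means $r_z(\theta)$ so that $\E\,|\{z:X_z\ne Y_z\}|\le s^2/t+\sqrt s$.
\end{lemma}

\begin{proof}
Start $Y$ from the product law, which every activation preserves. Use the same pairs for $X$ and $Y$. If a pair is mixed in both, put its red agent at the same vertex in both. Let $d_+$ and $d_-$ count the vertices with $X_z>Y_z$ and with $X_z<Y_z$. Both drop by one when the active pair has one vertex of each kind, and both are unchanged otherwise. By Jensen's inequality, $a_t=\E\min(d_+,d_-)$ satisfies $a_{t+1}\le a_t-2a_t^2/s^2$, so $a_t\le s^2/(2t)$. Finally, $|d_+-d_-|=|\sum_zY_z-\E\sum_zY_z|$ has mean at most $\sqrt s$.
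\end{proof}

\begin{lemma}\label{round}
Let $J,\gamma$ be as in Lemma~\ref{mixture}. There is a constant $\tau_0>0$ such that, for all constants $\tau\in(0,\tau_0]$ and $\omega>0$, the following holds for large $s$. For any disjoint reservoirs $A,A'$ of size $s$ with independent union, there is a nonadaptive schedule of $O(s)$ steps, called a \emph{round}, that activates only $A\cup A'\cup Z$ and the probes, and such that:
\begin{enumerate}
\item the number of red agents changes by at most $\tau s+O(1)$ in $A$, and by $O(1)$ in $A\cup A'$;
\item if the initial levels of $A,A'$ are $\theta,\theta'$, then with probability at least $1-\omega$ the number of red agents in $A$ increases by at least $\tau s\,(J(\theta,\theta')-\gamma/2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $T$ with $(1-q^6)^T\le\gamma/20$, and put $\tau_0=1/(6T)$. First mix each reservoir for $C_1s$ steps as in Lemma~\ref{mix}. Then take the types of $J$ in turn. For a type of weight $\lambda$, perform $\lfloor\lambda\tau s\rfloor$ consecutive \emph{strokes}. A stroke consists of $T$ sweeps through $\Gamma$, followed by the word $w$. In a sweep, each $i\in\Gamma$ in turn is activated with a partner that no earlier sweep activation of the round has used. Partners are taken in a fixed order, from $A$ if $i\in S$ and from $A'$ otherwise. There are enough of them since $6T\tau\le1$.

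Let $W_j\in\{-1,0,1\}$ be the gain of red agents in $S$ during the word of stroke $j$. Sweeps preserve the number of red agents in $A\cup S$, and the type changes only $O(1)$ times. So the gain of $A$ is $\sum_jW_j+O(1)$. Together with conservation of agents, this proves the first claim.

For the second, let each active pair draw a uniform number in $[0,1]$ and swap when it is below (\ref{rule}). Let $Y$ be given by Lemma~\ref{mix}, independently for $A$ and $A'$. To stroke $j$ we attach an ideal stroke. It starts from an independent sample of $\pi^S_{\theta,\theta'}$, gives the partners the colors $Y_z$, and uses the same uniform numbers. Each gadget vertex meets an independent partner of its own level, so the ideal sweeps preserve $\pi^S_{\theta,\theta'}$. The ideal gains $\widehat W_j$ are therefore independent, and their means are the currents of their types. With probability $1-o(1)$, their sum is at least $\tau sJ(\theta,\theta')-o(s)$.

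If all six uniform numbers of a sweep are below $q$, every gadget vertex takes the color of its partner. So $W_j=\widehat W_j$ if stroke $j$ contains such a sweep and $X=Y$ on all its partners. With probability $1-o(1)$, at most $\gamma\tau s/10$ strokes fail the first condition, since they do so independently. If $C_1$ is large enough, Lemma~\ref{mix} and Markov's inequality show that, with probability at least $1-\omega/2$, at most $\gamma\tau s/10$ strokes fail the second. As $|W_j-\widehat W_j|\le2$, the claim follows.
\end{proof}

Each round sustains only a small difference of levels, but these differences add up along a chain of reservoirs. For disjoint $U,W\subseteq V'$ put
\[
d(U,W)=\min\{\text{number of blue agents in }U,\ \text{number of red agents in }W\}.
\]

\begin{lemma}\label{gather}
For every constant $\delta\in(0,1)$ and all disjoint $U,W\subseteq V'$ there is a nonadaptive schedule $\mathrm{Gather}(U,W)$ of $O(n)$ steps, activating only $U\cup W\cup Z$ and the probes, with the following property. From every state in which the bank favors red, it achieves $d(U,W)\le\delta n$ with probability at least $1-\delta$.
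\end{lemma}

\begin{proof}
\textbf{Case 1:} \emph{$U\cup W$ is independent.} We may assume $|U\cup W|>\delta n$. Apply Lemma~\ref{mixture} with $\alpha=\delta/(2\Lambda)$, and put
\[
L=\lceil4(2/\zeta+2)/\delta\rceil,\qquad\tau=\min\{\tau_0,\zeta/(10\Lambda)\}.
\]
List the vertices of $U$ and then those of $W$. Cut the list into consecutive reservoirs $A_1,\dots,A_L$ of equal size $s=\Theta(n)$, leaving fewer than $L$ vertices at the end. A \emph{pass} consists of rounds on $(A_1,A_2),\dots,(A_{L-1},A_L)$, in this order. The schedule makes $\lceil3L/(\gamma\tau)\rceil$ passes. Choose $\omega$ so that all rounds succeed with probability at least $1-\delta$, and assume that they do.

Let $y_i$ be the current red fraction of $A_i$. We compare it with a fixed profile. For real $c$, let $\vartheta_i$ be the point of $[\alpha,1-\alpha]$ nearest to $c-i\zeta/2$, and put $y_i^\circ=\rho_{A_i}(\vartheta_i)$. As $c$ grows, $\sum_iy_i^\circ$ moves continuously from at most $\Lambda\alpha L$ to at least $(1-\Lambda\alpha)L$. If it never equals the initial value of $\sum_iy_i$, then one color has at most $\delta n/2+O(1)$ agents in $U\cup W$ at all times, and we are done. Otherwise fix $c$ for which it does, and put
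\[
D_j=\sum_{i\le j}(y_i^\circ-y_i),\qquad D^*=\max_{0\le j\le L}D_j .
\]
At all times $D_0=0$ and $D_L=o(1)$. Within a pass, only the $j$th round changes $D_j$ by more than $o(1)$, and it changes it by at most $\tau+o(1)$.

Take the values at the start of a pass, and let $1\le j<L$. If $D_j\le D^*-3\tau$, then $D_j$ ends the pass below $D^*-\tau$. Otherwise $D_j>D_{j\pm1}-3\tau$, that is,
\[
y_j<y_j^\circ+3\tau\qquad\text{and}\qquad y_{j+1}>y_{j+1}^\circ-3\tau .
\]
When the $j$th round begins, $y_j$ has changed by at most $2\tau$ and $y_{j+1}$ is unchanged. The levels of $A_j$ and $A_{j+1}$ then satisfy
\[
\theta\le\vartheta_j+5\Lambda\tau\le\vartheta_j+\zeta,\qquad\theta'\ge\vartheta_{j+1}-3\Lambda\tau\ge\vartheta_j-\zeta .
\]
By Lemmas~\ref{mixture} and~\ref{round}, $D_j$ falls by at least $\gamma\tau/2-o(1)$ during the pass. So each pass replaces $D^*$ by at most $\max\{D^*-\gamma\tau/3,\ o(1)\}$. Initially $D^*\le L$, so at the end $D^*\le1$.

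Let $j$ be the number of reservoirs contained in $U$. If $j=L$ or $\vartheta_{j+1}=\alpha$, the reservoirs after the $j$th hold
\[
s\Bigl(\sum_{i>j}y_i^\circ+D_j-D_L\Bigr)\le s(\Lambda\alpha L+2)
\]
red agents. Otherwise $\vartheta_i=1-\alpha$ for all $i\le j+1-2/\zeta$. Then the first $j$ reservoirs hold at most $s(\Lambda\alpha L+2/\zeta+1)$ blue agents, and the rest of $U$ lies in $A_{j+1}$. Either way,
\[
d(U,W)\le s(\Lambda\alpha L+2/\zeta+2)+L\le\delta n .
\]

\textbf{Case 2:} \emph{$U,W$ are arbitrary.} Mark each vertex of $U\cup W$ independently with probability $1/(2\Delta)$. Let $I$ be the set of marked vertices with no marked neighbor. Then $I$ is independent, and it contains each vertex of $U\cup W$ with probability at least $1/(4\Delta)$. Memberships of vertices at distance at least $3$ are independent. By Chebyshev's inequality, with probability $1-o(1)$,
\[
d(U\cap I,W\cap I)\ge d(U,W)/(4\Delta)-o(n).
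\]
Apply Case 1 to $(U\cap I,W\cap I)$ with accuracy $\delta'$. Since agents are conserved, $d(U,W)$ and $d(U\cap I,W\cap I)$ change by the same amount, up to $O(1)$. So the new value of $d(U,W)$ is at most $(1-\frac1{4\Delta})\,d(U,W)+2\delta'n$. Repeat this $t$ times with fresh marks, where $(1-\frac1{4\Delta})^t\le\delta/2$ and $\delta'=\delta/(16\Delta t)$. The final value is at most $\delta n$, except with probability $t\delta'+o(1)\le\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}(b)}

\textbf{Part (i).} If $\min(k,n-k)\le\eta n/2$, every state of $\Omega_k$ is $\eta$-close to $x^*$. Assume otherwise, and choose $m$ with $(1-q\eta/3)^m\le\eta/4$. As $n$ is large, we can find $2m+4$ probes of the same degree, at distance at least $3$ from each other and from $Z$. They form a first bank with $m$ pairs and a second bank with two pairs. The set $V'$ is defined with respect to all of them. Let $R$ and $B$ be the red and blue vertices of $x^*$ in $V'$. The constant $\delta$ in Lemma~\ref{gather} is chosen last.

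\emph{Breaking the symmetry.} For $i=1,\dots,m$, activate a fixed neighbor of $p_i$ with a uniformly random vertex of $V'$. Given the past, this neighbor changes color with probability at least $q\eta/3$, and keeps it with probability at least $q$. At most one of these outcomes gives $\phi_{p_i}=\phi_{p_i'}$, and the fields of the other probes are unaffected. So with probability at least $1-\eta/4$ the first bank now favors some color. No later step alters its fields.

If $|n-2k|\le\eta n/2$, finish with $\mathrm{Gather}(R,B)$. If red is favored, the result is within $2\delta n+O(1)$ of $x^*$. If blue is favored, it is within $2\delta n+|n-2k|+O(1)$ of $1-x^*$. Both outcomes are $\eta$-close to $x^*$.

\emph{Finding the majority.} Now let $|n-2k|>\eta n/2$. By symmetry assume $k<n/2$. Split $V'$ into $V_1,V_2,V_3$ with $|V_1|=|V_3|=k$. Each part has at least $\eta n/3$ vertices. Using the first bank, run $\mathrm{Gather}(V_1,V_2\cup V_3)$ and then $\mathrm{Gather}(V_2,V_3)$. By counting agents, the colors of $(V_1,V_2,V_3)$ are now (red, blue, blue) if red is favored, and (blue, blue, red) if blue is favored, with at most $3\delta n$ exceptions in each part. In both cases $V_2$ is blue, while $V_1$ and $V_3$ have opposite colors.

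\emph{Fixing the direction.} To \emph{paint} a vertex from $V_i$, activate it with $T'$ random partners from $V_i$, never reusing a partner. The vertex ends with the prevailing color of $V_i$ if all its partners have that color and at least one swap is accepted. This fails with probability at most $10T'\delta/\eta+(1-q)^{T'}$. Paint all neighbors of $p_{m+1}$ and $p_{m+2}$ from $V_2$, those of $p'_{m+1}$ from $V_1$, and those of $p'_{m+2}$ from $V_3$. Choose $T'$ and then $\delta$ so that these at most $4\Delta$ operations all succeed with probability at least $1-\eta/4$.

Of the differences $\phi_{p_{m+1}}-\phi_{p'_{m+1}}$ and $\phi_{p_{m+2}}-\phi_{p'_{m+2}}$, one is then zero and the other is negative. So the second bank favors blue, whichever color the first one favored. Finish with $\mathrm{Gather}(B,R)$, using the second bank. The result is within $2\delta n+O(1)$ of $x^*$. The total failure probability is at most $\eta/2+3\delta\le\eta$, and there are $O(n)$ steps.

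\medskip
\textbf{Part (ii).} Apply (i) with $\eta'=\eta/8$, and draw $h$ independent words from that scheduler, where $h$ is a large constant multiple of $n$. The success probability of a fixed word is $O(n)$-Lipschitz in $\beta$. Use Hoeffding's inequality, and a union bound over the at most $2^n$ initial states and a net of $O(n)$ values of $\beta$. We obtain $h$ words whose average success probability is at least $1-3\eta'$, for every initial state and every $\beta\in[\beta_0,\beta_1]$.

Pad each word with repetitions of the single pair $e$, to a common length $C_2n$. Then append $n$ single pairs to each word, so that every pair is appended to some word. Take $C_2$ so large that the padding makes up more than a fraction $1-\eta/3$ of each word. Turn the $h$ words into directed cycles through one common extra node, labeled $e$. At this node the scheduler picks a cycle uniformly at random, and then it follows that cycle.

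This Markovian scheduler has $O(n^2)$ nodes, and each node has stationary probability $\Omega(n^{-2})$. The choice of a cycle is independent of the current state, and the padding affects only two vertices. So the stationary probability of being $\eta$-close to $x^*$ is at least $1-3\eta'-\eta/2>1-\eta$.

Finally, at each transition, with a small probability $\chi$ let the scheduler move instead to a uniformly random node of its closed undirected neighborhood. This gives a contagion scheduler. By Observation~\ref{irred}, the joint stationary law is continuous in $(\chi,\beta)$, including at $\chi=0$. So one small $\chi>0$ works for all $\beta\in[\beta_0,\beta_1]$. \qed

\subsection{Proof of Theorem~\ref{torus}}

The idea is that one or two mistakes create a local pattern that can then rearrange the whole torus with no further mistakes.

Let $\ell(z)$ be the number of red neighbors of $z$. The \emph{move} $s\to t$ exchanges a red vertex $s$ with a blue vertex $t$. It changes $H$ by $2c$, where
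\[
c=\ell(s)-\ell(t)+[s\sim t].
\]
With $\epsilon=e^{-2\beta}$ we have a regular perturbation with integer resistances, and the move has resistance $\max(c,0)$. It is \emph{free} if $c\le0$. Two disjoint free moves can be made in one step of resistance zero. So can one free move, by activating it together with a monochromatic pair. A \emph{local minimum} is a state in which no move lowers $H$. A state is \emph{hot} if every local minimum can be reached from it with resistance zero.

Every state has at least $\sqrt{k_0}$ mixed edges. This is clear if every row, or every column, contains both colors. Otherwise all monochromatic rows and columns have the same color, and the other color lies in the intersections of the remaining rows and columns, so there are at least $\sqrt{k_0}$ of those. Hence, for $k_0$ large, we can find any bounded number of mixed edges that are distant from each other and from a given bounded set of vertices. Here \emph{distant} means at distance at least $100K$, with $K$ the absolute constant defined below.

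For $0\le j\le3$, a \emph{$j$-catalyst} consists of a red vertex $u$ and an adjacent blue vertex $v$, each having exactly $j$ red neighbors outside $\{u,v\}$.

\begin{lemma}\label{cat}
Let $s$ be red and $t$ blue, both at distance at least $2$ from a $j$-catalyst. If $\ell(s)\le j+1$ and $\ell(t)\ge j$, the effect of $s\to t$ can be obtained with resistance zero.
\end{lemma}

\begin{proof}
We have $\ell(v)=j+1$ and $\ell(u)=j$, so $s\to v$ and $u\to t$ are free. Make them together. Now $\ell(v)=j$ and $\ell(u)=j+1$, so $v\to u$ is free, and it restores the catalyst.
\end{proof}

Fix a coloring of a square box that contains a $j$-catalyst for each $j$, and blue vertices $b_1,b_2,b_3$ with $\ell(b_j)=j$. We require the closed neighborhoods of these seven objects to be disjoint and inside the box. A translate of this coloring is called an \emph{engine}. Let $M$ be the area of the box, and put $K=9M$.

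\begin{lemma}\label{engine}
Every state that contains an engine is hot.
\end{lemma}

\begin{proof}
Any move $s\to t$ outside the box can be obtained with resistance zero as $s\to b_3\to b_2\to b_1\to t$, using the catalysts with $j=3,2,1,0$ in turn. So we can reach every state of $\Omega_k$ that has an engine in the same box. By building an intermediate engine in a box disjoint from both the initial and the final one, we can reach every state of $\Omega_k$ that contains an engine.

Let $y$ be a local minimum. The reverse of a move that does not lower $H$ is free. So it suffices to build an engine from $y$ by moves that do not lower $H$. Take $2M$ distant mixed edges. Let $S$ consist of the red neighbors of the blue ends of the first $M$ edges. Let $T$ consist of the blue neighbors of the red ends of the others. Make $|S|=|T|$ by adding ends of further distant mixed edges. The set $S\cup T$ is independent, so moves from $S$ to $T$ do not alter each other's cost. As $y$ is a local minimum, none of them lowers $H$.

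After moving $S$ onto $T$, we have $M$ blue vertices with $\ell=0$ and $M$ red vertices with $\ell=4$. Now write an engine in a distant box. Send each unwanted red agent to one of the former vertices, and take each missing red agent from one of the latter. These moves have $c\ge0$.
\end{proof}

An agent is \emph{loose} if it has at most two neighbors of its own color, and \emph{exposed} if it has at most one.

\begin{lemma}\label{exposed}
Every state with $K$ exposed red agents is hot.
\end{lemma}

\begin{proof}
An exposed red agent can move freely to any nonadjacent blue vertex that has a red neighbor. Take $M+1$ mixed edges, distant from each other and from the $K$ agents. Fill a box around the first edge with red, growing outwards from its red end. At each other edge, fill the eight vertices surrounding the blue end, starting from the red end. This uses at most $9M$ exposed agents, and leaves $M$ blue vertices with $\ell=4$. Any red agent of the box can move freely to one of these, so we can carve an engine out of the box.
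\end{proof}

\begin{lemma}\label{ignite}
From a stripe pattern, a hot state can be reached with resistance at most $2$. From every other recurrent class of the noiseless dynamics, one can be reached with resistance at most $1$.
\end{lemma}

\begin{proof}
Let $x$ minimize $H$ in its recurrent class. No sequence of free moves leads from $x$ to a smaller value of $H$. Fix a constant $K'$ such that, from any $K'$ vertices of each color, we can select $2K$ of each color, all mutually distant. Below, ``many'' means at least $K'$. Being hot is symmetric in the colors, so we may exchange them when convenient.

\textbf{Case 1:} \emph{both colors have many loose agents.} Every loose agent has $\ell=2$, since otherwise exchanging it with a nonadjacent loose agent of the other color would lower $H$. Select $2K$ loose agents of each color, mutually distant. We work at $K$ of the blue ones, and use the other selected agents as partners.

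Each of these $K$ vertices $b$ has a red neighbor $r$ and a blue neighbor $b'$ at a right angle. Let $z$ be the fourth corner of their unit square. If $z$ is blue, then $r$ is loose; put $(u,v)=(r,b)$. If $z$ is red, move a red partner to $b$, which leaves $H$ unchanged. Now $b$ and $b'$ are loose; put $(u,v)=(b,b')$. By minimality of $H$, we have $\ell(u)=\ell(v)=2$ in both cases. Once all $K$ places are prepared, make at each of them the free moves $s\to v$ and $u\to t$ together, with unused partners $s,t$. This leaves an exposed red agent at $v$, and Lemma~\ref{exposed} applies.

\textbf{Case 2:} \emph{only red has many loose agents.} Select $K+1$ of them. Take $K+1$ mixed edges distant from each other, from the selected agents and from all loose blue agents. Near these edges every blue vertex has $\ell\le1$. The red end $r$ of the first edge has a red neighbor, since otherwise moving it to the blue end of another edge would lower $H$. So $r$ has a red neighbor and a blue neighbor $b$ at a right angle. The fourth corner $z$ of their square is blue, because $\ell(b)=1$, and it has $\ell(z)=1$. Move a selected agent to $b$, with resistance at most $1$. Then $(b,z)$ is a $1$-catalyst. By Lemma~\ref{cat} it carries the other $K$ selected agents to the blue ends of the other edges, where they are exposed.

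\textbf{Case 3:} \emph{neither color has many loose agents.} If neither end of a mixed edge is loose, all other neighbors of each end share its color. In particular the two parallel edges beside it are mixed in the same way. So a mixed edge distant from all loose agents lies in the middle of a \emph{flat piece}: a straight interface of length $10K$, with two red layers on one side and two blue layers on the other. The same argument shows that $x$ has no loose agent exactly when it is a stripe pattern.

Take four flat pieces around distant edges of this kind. In the first, number the sites of the inner blue layer consecutively, with $0$ in the middle. It suffices to reach the following situation:
\begin{quote}
$(*)$ there is a $1$-catalyst on the first piece, the middle agent is missing from the inner red layer of the second, and the third is intact.
\end{quote}
Indeed, a red agent beside the gap in that layer has $\ell=2$, and after its removal so does the next one. The catalyst carries $K$ such agents to nonadjacent sites of the inner blue layer of the third piece, where they are exposed.

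If $x$ is a stripe pattern, move the middle agent of the inner red layer of the second piece to site $0$. This has resistance $2$ and gives $(*)$, with the catalyst at sites $0,1$.

Otherwise we show below that $x$ has an exposed agent, or two loose agents of one color. Say the color is red. Then sites $1$ and $2$ can be filled with resistance at most $1$. An exposed agent goes to site $1$ freely, and an agent of the inner red layer of the fourth piece goes to site $2$ with resistance $1$. Alternatively, one loose agent goes to site $1$ with resistance at most $1$, and the other goes to site $2$ freely. Free moves now change the set of red sites of the layer as follows:
\[
\{1,2\}\ \longrightarrow\ \{0,3\}\ \longrightarrow\ \{0,2\}\ \longrightarrow\ \{0,1,2\}\ \longrightarrow\ \{-1,1,3\}.
\]
The first step makes $1\to3$ and $2\to0$ together. The second is $3\to2$. The third brings the middle agent of the inner red layer of the second piece, which has $\ell=3$, to site $1$, which also has $\ell=3$. The last makes $0\to3$ and $2\to-1$ together. We have reached $(*)$, with the catalyst at sites $3,4$.

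It remains to exclude the following situation: no agent is exposed, each color has at most one loose agent, and there is a loose agent, say a red one at $(0,0)$. It has exactly two blue neighbors. Up to symmetry there are two possibilities.
\begin{itemize}
\item \emph{They are $(0,1)$ and $(0,-1)$.} The red vertices $(\pm1,0)$ are not loose. So one of $(1,\pm1)$ is red, and so is one of $(-1,\pm1)$. Each of these two vertices makes its neighbor among $(0,\pm1)$ loose. The only loose blue agent then has three red neighbors, so it is exposed, a contradiction.
\item \emph{They are $(1,0)$ and $(0,1)$.} Starting at $i=0$, increase $i$ as long as $(-i,0)$ is red and $(-i,1)$ is blue. This stops, since $(1,0)$ is blue. At the last such $i$, the vertex $(-i-1,0)$ is red, for otherwise $i\ge1$ and $(-i,0)$ would be a second loose red agent. Hence $(-i-1,1)$ is red, and $(-i,1)$ is loose. So the loose blue agent has second coordinate $1$ and lies directly above a red vertex. By symmetry its first coordinate is also $1$. But $(1,0)$ is blue, a contradiction. \qedhere
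\end{itemize}
\end{proof}

We can now finish the proof of Theorem~\ref{torus}. In a stripe pattern every move has $c\ge2$, so each stripe pattern is a recurrent class by itself. Put $a(C)=2$ for these classes and $a(C)=1$ for all others. Leaving $C$ costs at least $a(C)$. Every recurrent class contains a local minimum, so by Lemma~\ref{ignite} every other class can be reached from $C$ with resistance exactly $a(C)$. Thus every spanning tree rooted at $C$ has weight $\sum_{C'\ne C}a(C')$. By Proposition~\ref{young}, the stochastically stable classes are those with the largest value of $a$. Stripe patterns exist in $\Omega_k$ exactly under the hypothesis of (a), and both parts follow. \qed

\section{Outlook and Further Work}

The schedulers of Theorem~\ref{main}(b) are adversaries. They know the graph and the target, they use repeated labels as a clock, and they activate a few vertices far more often than the rest. Can a memoryless scheduler, or one that treats all locations alike, also keep a large population near the checkerboard? We have made no attempt to optimize $C$, and it would be interesting to know how small the population can be as a function of $\beta$.

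Theorem~\ref{torus} identifies the support of the limit distribution but not its weights, which may depend on the scheduler. Their asymptotics for large $N$ remain open, as does the classification for larger neighborhoods and in higher dimensions.

\end{document}
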